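# THE RELATIVE ENTROPY SUPPORT OF A POLYA TREE AND THE PRIOR MASS OF RELATIVE ENTROPY NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

Lavine (1994) showed that a Polya tree can be chosen to charge all relative entropy neighborhoods of all densities with finite entropy. Here the tree and its parameters are arbitrary, and both the support and the mass of the neighborhoods are determined. The relative entropy from a fixed distribution to the random distribution is shown to be either almost surely infinite or infinitely divisible, with an explicit Laplace transform. This yields a necessary and sufficient condition for membership in the relative entropy support. It also yields a characterization of the trees whose support contains every distribution of finite entropy relative to a given probability measure. For each distribution in the support that is not carried by finitely many points, the mass of a shrinking neighborhood is found up to a factor tending to 1. For the dyadic tree with parameters $m^2$ and a Hölder density $f$ on $[0,1)$, minus the logarithm of the mass at radius $\delta$ is $\exp(-\int f\log f)\,2^{1/(4\delta)}/(4\log 2)$, with relative error below $10^{-11}$ for all sufficiently small $\delta$.

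*Key words and phrases.* Infinite divisibility, Kullback–Leibler support, Polya trees, prior mass, saddlepoint approximation.

**1. Introduction.** Let $D$ denote relative entropy and let $N_\delta(F)=\{Q: D(F,Q)<\delta\}$. The relative entropy support $\mathrm{KL}(\mu)$ of a prior $\mu$ is the set of $F$ such that $\mu(N_\delta(F))>0$ for every $\delta>0$. Membership in this set is the basic hypothesis of the consistency theory of Schwartz (1965), and the size of $\mu(N_\delta(F))$ is a basic ingredient of the theory of rates.

Theorem 2 of Lavine (1994) places every density of finite entropy in the support of a Polya tree whose parameters grow fast enough. Later work made the growth condition explicit for trees with a common parameter $a_m$ at level $m$, entropy being measured relative to the prior mean. The condition $\sum a_m^{-1/2}<\infty$ suffices [Ghosal, Ghosh and Ramamoorthi (1999), Barron, Schervish and Wasserman (1999)], and so does $\sum a_m^{-1}<\infty$ [Ghosal and van der Vaart (2017), Chapter 7]. Watson, Nieto-Barajas and Holmes (2017) compute the mean and variance of the relative entropy from the prior mean to a finite Polya tree. For the behavior of the posterior, see Walker (2004), Castillo (2017) and Corrêa, Stern and Stern (2025). We know of no earlier description of the support for general parameters, and of no asymptotic equivalent for $\mu(N_\delta(F))$ in an infinite tree.

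This paper provides both. Section 2 finds the law of the relative entropy. Section 3 identifies the support of every Polya tree, and all trees for which Lavine's conclusion holds relative to a given probability measure. Section 4 evaluates $\mu(N_\delta(F))$ for $F$ in the support and $\delta$ below the mean relative entropy, with error bounds whose constants are absolute. Section 5 gives the logarithmic asymptotics in closed form when $a_m=cm^r$, $r>1$, under a mild approximation condition on $F$.

Let $E^m=\{0,1\}^m$ and $E^*=\bigcup_{m\ge0}E^m$, and write $|\varepsilon|=m$ for $\varepsilon\in E^m$. Let $\{B_\varepsilon:\varepsilon\in E^*\}$ generate the measurable sets of $\Omega$ and separate its points, where $B_\emptyset=\Omega$ and $B_\varepsilon$ is the disjoint union of $B_{\varepsilon0}$ and $B_{\varepsilon1}$.

DEFINITION 1. Let $\alpha_\varepsilon\ge0$ be numbers with $\alpha_{\varepsilon0}+\alpha_{\varepsilon1}>0$. The law $\mu$ of a random probability measure $\mathcal P$ on $\Omega$ is a Polya tree with these parameters if $\mathcal P(B_{\varepsilon0})=Y_\varepsilon\mathcal P(B_\varepsilon)$ for independent $Y_\varepsilon\sim\mathrm{Beta}(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$. A zero parameter gives zero mass to its cell.

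Throughout, we write
$$G=\mathbb E[\mathcal P],\qquad g_{\varepsilon i}=\frac{\alpha_{\varepsilon i}}{\alpha_{\varepsilon0}+\alpha_{\varepsilon1}},\qquad F_\varepsilon=F(B_\varepsilon),$$
and $\mathrm{kl}(y,z)$ is the relative entropy between Bernoulli laws. Three standard facts are used.

1. Relative entropy is the increasing limit of the relative entropies on the partitions $\{B_\varepsilon:\varepsilon\in E^m\}$. Call $F$ *compatible* if $\alpha_\varepsilon>0$ whenever $\varepsilon\neq\emptyset$ and $F_\varepsilon>0$. If $F$ is not compatible, then $D(F,G)=\infty$ and $D(F,\mathcal P)=\infty$ almost surely.

2. For compatible $F$, the chain rule gives $D(F,\mathcal P)=\sum_\varepsilon Z_\varepsilon$ and $D(F,G)=\sum_\varepsilon d_\varepsilon$, where
$$Z_\varepsilon=F_\varepsilon\,\mathrm{kl}(F_{\varepsilon0}/F_\varepsilon,Y_\varepsilon),\qquad d_\varepsilon=F_\varepsilon\,\mathrm{kl}(F_{\varepsilon0}/F_\varepsilon,g_{\varepsilon0}).$$
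The $Z_\varepsilon$ are independent and nonnegative. Both $Z_\varepsilon$ and $d_\varepsilon$ are zero unless $F_\varepsilon$, $\alpha_{\varepsilon0}$ and $\alpha_{\varepsilon1}$ are all positive, in which case the node $\varepsilon$ is called *active*.

3. The digamma function $\psi$ satisfies $\psi(x+1)-\psi(x)=1/x$ and $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$. The function $\chi(x)=\log x-\psi(x)$ lies in $(0,1/x)$. As $x\to\infty$, $\chi(x)=1/(2x)+O(x^{-2})$ and $\psi'(x)=1/x+1/(2x^2)+O(x^{-3})$.

When a single node $\varepsilon$ is under discussion, we abbreviate $A_i=\alpha_{\varepsilon i}$, $b_i=F_{\varepsilon i}$, $A=A_0+A_1$ and $b=b_0+b_1$. As usual, $0\log0=0$.

**2. The law of the relative entropy.** The Laplace transform of $Z_\varepsilon$ is a ratio of gamma functions. Karp and Prilepkina (2016) give criteria for such ratios to be transforms of infinitely divisible laws, and Berg, Koumandos and Pedersen (2021) give Stieltjes representations for logarithms of related ratios. Our representation uses a step function of the kind familiar from the work of Chebyshev and Landau on ratios of factorials.

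Let $\lceil u\rceil_+=\max(0,\lceil u\rceil)$, the number of integers $j\geq 0$ with $j<u$. For $x>0$ define
$$\xi_\varepsilon(x)=\lceil xb_0-A_0\rceil_++\lceil xb_1-A_1\rceil_+-\lceil xb-A\rceil_+,\qquad \xi=\sum_{\varepsilon\in E^*}\xi_\varepsilon .$$
Since $\lceil\cdot\rceil_+$ is subadditive, $\xi_\varepsilon\ge0$. This positivity is what allows the results below to hold without regularity conditions on the parameters.

THEOREM 1. *For every Polya tree, every compatible $F$ and every $t>0$,*
$$\mathbb E\big[e^{-tD(F,\mathcal P)}\big]=e^{-\Lambda(t)},\qquad \Lambda(t)=\int_0^\infty\frac{t\,\xi(x)}{x(x+t)}\,dx. \tag{1}$$
*Either $\Lambda\equiv\infty$ and $D(F,\mathcal P)=\infty$ almost surely, or $\Lambda$ is finite everywhere. In the second case $D(F,\mathcal P)$ is almost surely finite and infinitely divisible, and $F\in\mathrm{KL}(\mu)$.*

PROOF. Inactive nodes have $\xi_\varepsilon=0$. At an active node, the Beta integral shows that $\Lambda_\varepsilon(t)=-\log\mathbb E[e^{-tZ_\varepsilon}]$ is
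$$\Lambda_\varepsilon(t)=\sum_{i=0}^1\left[tb_i\log\frac{b_i}{b}-\log\frac{\Gamma(A_i+tb_i)}{\Gamma(A_i)}\right]+\log\frac{\Gamma(A+tb)}{\Gamma(A)}. \tag{2}$$
Thus $\Lambda_\varepsilon(0)=0$, and $\Lambda_\varepsilon'(t)\to0$ as $t\to\infty$ by Fact 3. Moreover,
$$b^2\psi'(A+tb)=\sum_{j\ge0}\Big(t+\frac{A+j}{b}\Big)^{-2}=\int_0^\infty\frac{2\lceil xb-A\rceil_+}{(x+t)^3}\,dx .$$
The outer terms also agree with $(A_i,b_i)$ in place of $(A,b)$, even if $b_i=0$. Hence
$$-\Lambda_\varepsilon''(t)=\sum_i b_i^2\psi'(A_i+tb_i)-b^2\psi'(A+tb)=\int_0^\infty\frac{2\xi_\varepsilon(x)}{(x+t)^3}\,dx. \tag{3}$$
Integrate over $(t,\infty)$, then over $(0,t)$, and sum over $\varepsilon$. Independence and Tonelli's theorem give (1).

The integrands in (1) for two values of $t$ have a bounded ratio, so finiteness does not depend on $t$. If $\Lambda\equiv\infty$, then (1) forces $D(F,\mathcal P)=\infty$ almost surely.

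Suppose $\Lambda$ is finite. Dominated convergence gives $\Lambda(0+)=0$, so $D(F,\mathcal P)<\infty$ almost surely. It also gives $\Lambda(t)/t\to0$ as $t\to\infty$. Since $\mu(N_\delta(F))=0$ would imply $\Lambda(t)\ge t\delta$, we have $F\in\mathrm{KL}(\mu)$. Finally,
$$\Lambda(t)=\int_0^\infty(1-e^{-tu})\left(\int_0^\infty e^{-ux}\xi(x)\,dx\right)du,$$
which is a Lévy–Khintchine representation. □

The Lévy density is completely monotone, so the law belongs to the class studied by Bondesson (1981).

**3. The relative entropy support.** A distribution can fail to be in the support in two ways. It can be too far from $G$, or it can put too much mass where the splits are highly variable. The second is measured by
$$S(F)=\sum_{\varepsilon\ne\emptyset:\ F_\varepsilon>0}(1-g_\varepsilon)\min\Big(1,\frac{F_\varepsilon}{\alpha_\varepsilon}\Big).$$
Neither $F$ nor $\mathcal P$ is assumed to have a density.

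THEOREM 2. *For every Polya tree $\mu$ and every probability measure $F$,*
$$F\in\mathrm{KL}(\mu)\quad\text{if and only if}\quad D(F,G)<\infty\ \text{ and }\ S(F)<\infty .$$
*If the condition fails, then $D(F,\mathcal P)=\infty$ almost surely.*

PROOF. By Fact 1 we may take $F$ compatible. By Theorem 1 it suffices to show that the condition is equivalent to $\Lambda(1/2)<\infty$. Only children of active nodes contribute to $S(F)$.

Fix an active node and put $p_i=b_i/2$. Rearranging (2) gives
$$\Lambda_\varepsilon(1/2)=\tfrac12d_\varepsilon+R_0+R_1+R_*,$$
where
$$R_i=\int_{A_i}^{A}\Big[\psi(x+p_i)-\psi(x)-\frac{p_i}{x}\Big]dx,\qquad R_*=\log\frac{\Gamma(A+p_0+p_1)\Gamma(A)}{\Gamma(A+p_0)\Gamma(A+p_1)} .$$

For $0\le p\le1/2$, the series for $\psi$ yields
$$\psi(x+p)-\psi(x)-\frac px=\sum_{z=x,x+1,\dots}\frac{p(1-p)}{z(z+p)(z+1)} .$$
The sum is at most $p/[x(x+p)]$, because $z+p\ge x+p$ and $\sum_z1/[z(z+1)]=1/x$. It is at least a quarter of that quantity, because
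$$\frac{2}{z(z+p)(z+1)}\ge\frac1{z(z+p)}-\frac1{(z+1)(z+1+p)} .$$
Integrating over $(A_i,A)$, we obtain
$$-\tfrac14\log(1-v_i)\le R_i\le-\log(1-v_i),\qquad v_i=(1-g_{\varepsilon i})\frac{p_i}{A_i+p_i}<1 .$$
Now $v_i$ lies between $1/3$ and $1$ times $(1-g_{\varepsilon i})\min(1,b_i/A_i)$. Therefore the nonnegative terms $R_0+R_1$ are summable over the nodes if and only if $S(F)<\infty$.

Next, $R_*=\int_0^{p_0}[\psi(A+x+p_1)-\psi(A+x)]\,dx$ lies in $[0,p_0/A]$. By symmetry, $0\le R_*\le w$, where $w=\min(p_0,p_1)/A$. Since $p_i/A_i\ge w$, we have $v_0+v_1\ge w/(1+w)$. Thus $S(F)<\infty$ also makes the terms $R_*$ summable. As $\sum d_\varepsilon=D(F,G)$, the theorem follows. □

REMARK 1. If $\alpha_\varepsilon=a_{|\varepsilon|}$, then $\sum_m\min(1,a_m^{-1})\le2S(F)\le\sum_ma_m^{-1}$. The support is therefore exactly $\{F:D(F,G)<\infty\}$ if $\sum a_m^{-1}<\infty$, and is empty otherwise. This contains the sufficient conditions quoted in Section 1.

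We next determine which trees have the property asserted in Lavine's Theorem 2, with entropy taken relative to a probability measure $\lambda$. For a set $X\subset E^*\setminus\{\emptyset\}$ of exceptional nodes, let
$$V_X(\theta)=\sum_{\varepsilon\neq\emptyset,\ \varepsilon\notin X:\ \theta\in B_\varepsilon}\frac{1-g_\varepsilon}{\alpha_\varepsilon}\in[0,\infty].$$

THEOREM 3. *Let $\mu$ be a Polya tree and $\lambda$ a probability measure. Then $\mathrm{KL}(\mu)$ contains every $F$ with $D(F,\lambda)<\infty$ if and only if $\lambda\ll G$ and there are a set $X$ and a number $c>0$ such that*
$$\sum_{\varepsilon\in X}(1-g_\varepsilon)<\infty\qquad\text{and}\qquad\int\Big[\Big(\frac{d\lambda}{dG}\Big)^c+e^{cV_X}\Big]d\lambda<\infty .$$

The proof uses the following form of the classical duality between entropy and exponential integrability. Let $\mathcal K=\{F:D(F,\lambda)\le1\}$. By convexity, $\mathcal K$ is closed under countable mixtures.

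LEMMA 1. *For measurable $U:\Omega\to[0,\infty]$, the following are equivalent:*

(i) *$\int U\,dF<\infty$ for all $F\in\mathcal K$;*

(ii) *$\int e^{cU}d\lambda<\infty$ for some $c>0$;*

(iii) *$\int U\,dF<\infty$ whenever $D(F,\lambda)<\infty$.*

PROOF. The inequality $c\int U\,dF\le D(F,\lambda)+\log\int e^{cU}d\lambda$ shows that (ii) implies (iii), and (iii) contains (i).

Assume (i). Then $\int U\,dF$ is bounded on $\mathcal K$ by some $C>0$. Otherwise we could choose $F^{(k)}\in\mathcal K$ with integrals exceeding $4^k$, and $\sum_{k\geq1}2^{-k}F^{(k)}$ would violate (i). If $d=D(F,\lambda)<\infty$, then $(F+d\lambda)/(1+d)\in\mathcal K$, so $\int U\,dF\le C(1+d)$. Put $U_n=\min(U,n)$ and let $F$ have $\lambda$-density proportional to $e^{U_n/C}$. Then
$$\log\int e^{U_n/C}d\lambda=C^{-1}\int U_n\,dF-D(F,\lambda)\le1 .$$
Let $n\to\infty$. □

PROOF OF THEOREM 3. By Theorem 2, $\lambda\in\mathrm{KL}(\mu)$ implies $\lambda\ll G$, so we may assume that $q=d\lambda/dG$ exists. Since $\int q^{-1}d\lambda\le1$, Lemma 1 shows that $\int\log^-q\,dF<\infty$ whenever $D(F,\lambda)<\infty$. For such $F$,
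$$D(F,G)=D(F,\lambda)+\int\log q\,dF .$$
By Lemma 1 again, this is finite for all such $F$ exactly when $\int q^c\,d\lambda<\infty$ for some $c>0$.

It remains to treat $S$. The bound $S(F)\le\sum_{\varepsilon\in X}(1-g_\varepsilon)+\int V_X\,dF$, with Lemma 1 and Theorem 2, proves sufficiency.

Conversely, suppose that $S$ is finite on $\mathcal K$. Because $S(\sum_k2^{-k}F^{(k)})\ge2^{-j}S(F^{(j)})$ for every $j$, the mixture argument in Lemma 1 gives $C=\sup_{\mathcal K}S<\infty$. Let $T=\{\varepsilon\ne\emptyset:\lambda(B_\varepsilon)>0\}$; on this set $\alpha_\varepsilon>0$. Choose finite sets $T_n\uparrow T$, and for $w\in[0,1]^{T_n}$ put
$$\Phi_n(w,F)=\sum_{\varepsilon\in T_n}(1-g_\varepsilon)\Big[w_\varepsilon+(1-w_\varepsilon)\frac{F_\varepsilon}{\alpha_\varepsilon}\Big].$$
For $F\in\mathcal K$ we have $\min_w\Phi_n(w,F)\le S(F)\le C$. The function $\Phi_n$ is affine in $w$ and in the vector $(F_\varepsilon)_{\varepsilon\in T_n}$, which ranges over a bounded convex set. Von Neumann's minimax theorem, applied to the closure of that set, gives one $w^n$ with $\Phi_n(w^n,F)\le C$ for all $F\in\mathcal K$.

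Let $w\in[0,1]^T$ be a coordinatewise limit of a subsequence of the $w^n$. By Fatou's lemma the same bound holds for $w$, with the sum taken over $T$. The set $X=\{\varepsilon\in T:w_\varepsilon>1/2\}$ then satisfies $\sum_X(1-g_\varepsilon)\le2C$, and $\int V_X\,dF\le2C$ for all $F\in\mathcal K$. Apply Lemma 1 and take the smaller of the two values of $c$. □

EXAMPLE 1. Let $\lambda$ be Lebesgue measure on $[0,1)$, partitioned dyadically. For $k\geq1$ let $J_k=[2^{-k},2^{1-k})$ and let $n_k$ be a positive integer. Put $\alpha_{\varepsilon0}=\alpha_{\varepsilon1}=1$ if $B_\varepsilon\subset J_k$ and $|\varepsilon|<k+n_k$ for some $k$. Put $\alpha_{\varepsilon0}=\alpha_{\varepsilon1}=(|\varepsilon|+1)^2$ otherwise.

Every level contains a parameter equal to 1, so no growth condition on whole levels applies. Here $G=\lambda$. With $X$ empty, $S(F)=\int V_X\,dF$ and $V_X=n_k/2+O(1)$ on $J_k$. Thus
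$$\mathrm{KL}(\mu)=\Big\{F:\ D(F,\lambda)<\infty,\ \sum_kn_kF(J_k)<\infty\Big\}.$$
Since $g_\varepsilon=1/2$, the set $X$ in Theorem 3 must be finite. Hence all densities of finite entropy are in the support if and only if $n_k=O(k)$. For $n_k=k^2$, the support contains every bounded density but omits the finite-entropy density proportional to $1/[\theta\log^3(e/\theta)]$.

**4. The prior mass of a neighborhood.** Let $F\in\mathrm{KL}(\mu)$ and $0<\delta<\mathbb E[D(F,\mathcal P)]\le\infty$. The function $\Lambda'(t)=\int\xi(x)(x+t)^{-2}dx$ decreases continuously and strictly from $\mathbb E[D(F,\mathcal P)]$ to 0. We may therefore define $t>0$, $I$ and $s>0$ by
$$\Lambda'(t)=\delta,\qquad I=\Lambda(t)-t\delta,\qquad s^2=-t^2\Lambda''(t).$$
These are explicit, since $\Lambda$ is the sum of the terms (2) and can be differentiated term by term.

The method below, exponential tilting followed by normal approximation, is classical. See Jain and Pruitt (1987) for lower tails of subordinators and Lifshits (1997) for weighted sums of independent, identically distributed variables. Theorem 1 makes the approximation uniform over all trees and all $F$ in their supports.

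THEOREM 4. *There is an absolute constant $C$ such that, for every Polya tree $\mu$, every $F\in\mathrm{KL}(\mu)$ and every $\delta$ with $0<\delta<\mathbb E[D(F,\mathcal P)]$,*
$$\Big|\sqrt{2\pi}\,s\,e^{I}\mu(N_\delta(F))-1\Big|\le\frac{C}{s^2} \tag{4}$$
*and*
$$\frac{e^{-I}}{C(1+s)}\le\mu(N_\delta(F))\le\frac{Ce^{-I}}{1+s}. \tag{5}$$
*If $F$ is not carried by finitely many points, then $s\to\infty$ as $\delta\downarrow0$, so that*
$$\mu(N_\delta(F))\sim\frac{e^{-I}}{s\sqrt{2\pi}} .$$

PROOF. Write $D=D(F,\mathcal P)$ and $W=t(D-\delta)$. Let $d\mu_t=e^{\Lambda(t)-tD}d\mu$, with expectation $\mathbb E_t$. Under $\mu_t$, $W$ has mean 0 and variance $s^2$. With $h(w)=e^w1_{\{w<0\}}$,
$$\mu(N_\delta(F))=e^{-I}J,\qquad J=\mathbb E_t[h(W)]\le1 .$$

Identity (1) extends analytically to the right half-plane. Let $\nu$ be the image of $2t^2s^{-2}\xi(x)(x+t)^{-3}dx$ under $y=t/(x+t)$. By (3), $\nu$ is a probability measure on $(0,1)$. The characteristic function $\varphi$ of $W$ under $\mu_t$ is the exponential of
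$$\Lambda(t)-\Lambda(t-ivt)-ivt\Lambda'(t)=-\frac{s^2v^2}{2}\int\frac{\nu(dy)}{1-ivy}. \tag{6}$$
Consequently $\varphi(v)=e^{-\sigma(v)-i\tau(v)}$ for real $v$, with real functions $\sigma$ and $\tau$ satisfying
$$\frac{s^2v^2}{2(1+v^2)}\le\sigma(v)\le\frac{s^2v^2}{2},\qquad|\tau(v)|\le\frac{s^2|v|^3}{2}. \tag{7}$$

Suppose $s\ge1$. All implied constants below are absolute. Let $\eta=s^{-2}$, let $U$ be uniform on $[0,\eta]$ and independent of $W$, and put $J_\pm=\mathbb E_t[h(W\pm U)]$. The form of $h$ gives
$$e^{-\eta}J_+\le J\le e^{\eta}J_- . \tag{8}$$
The variables $W\pm U$ have bounded densities, so Plancherel's theorem gives
$$J_\pm=\frac1{2\pi}\int_{-\infty}^\infty\mathrm{Re}\,\frac{\varphi(v)\varphi_U(\pm v)}{1-iv}\,dv,$$
where $\varphi_U$ is the characteristic function of $U$.

For $|v|>1$ we have $|\varphi(v)|\le e^{-s^2/4}$ and $|\varphi_U(v)|\le2/(\eta|v|)$. This range contributes $O(s^2e^{-s^2/4})$. For $|v|\le1$ we have $|\varphi_U(v)-1|\le\eta$ and
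$$\mathrm{Re}\,\frac{\varphi(v)}{1-iv}=e^{-\sigma(v)}\,\frac{\cos\tau(v)+v\sin\tau(v)}{1+v^2}.$$
By (7), the integrand in this range is
$$e^{-s^2v^2/2}+O\big(e^{-s^2v^2/4}(\eta+v^2+s^2v^4+s^4v^6)\big).$$
Hence $J_\pm=(s\sqrt{2\pi})^{-1}+O(s^{-3})$, and (8) proves (4) for $s\geq1$. For $s<1$, (4) follows from $0\le J\le1$.

The upper bound in (5) follows from (4) and $J\le1$. The lower bound follows from (4) once $s$ exceeds an absolute constant. To treat smaller $s$, use (6) with $v=iu$, $u\ge0$:
$$\kappa(u):=\log\mathbb E_t[e^{-uW}]=\frac{s^2u^2}{2}\int\frac{\nu(dy)}{1+uy}.$$
The function $\kappa$ is continuous and unbounded, with $\kappa(0)=0$ and $\kappa(2u)\le4\kappa(u)$. Choose $u$ with $\kappa(u)=\log2$. The Cauchy–Schwarz inequality gives $2\le1+[16\,\mu_t(W<0)]^{1/2}$, so $\mu_t(W<0)\ge1/16$. Chebyshev's inequality gives $\mu_t(W<-6s)\le1/36$. Thus $J\ge(1/16-1/36)e^{-6s}$, which completes (5).

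Finally, suppose $F$ is not carried by finitely many points. Then infinitely many nodes have $b_0,b_1>0$. As $\delta\downarrow0$ we have $t\to\infty$, and Fact 3 gives $t^2b^2\psi'(A+tb)=tb-A+1/2+o(1)$, and likewise for $(A_i,b_i)$. By (3), each such node contributes $1/2+o(1)$ to $s^2$. All contributions are nonnegative, so $s\to\infty$. □

REMARK 2. Since
$$I=\int_0^\infty\frac{t^2\xi(x)}{x(x+t)^2}\,dx\ge\frac{s^2}{2},$$
(5) implies $-\log\mu(N_\delta(F))=I+O(\log(2+I))$, with an absolute constant.

**5. Polynomially growing parameters.** Let $\alpha_\varepsilon=a_{|\varepsilon|}$ with $a_m=cm^r$, $c>0$ and $r>1$. This family includes the choice $a_m=m^2$ of Lavine (1994). Here $G(B_\varepsilon)=2^{-|\varepsilon|}$.

For $F$ with $H=D(F,G)<\infty$, let $f=dF/dG$, and let $f_m$ equal $2^mF_\varepsilon$ on $B_\varepsilon$ for $\varepsilon\in E^m$. Put
$$\Delta_m=\int\log\frac f{f_m}\,dF=\sum_{|\varepsilon|\ge m}d_\varepsilon,\qquad m_\delta=[4c(r-1)\delta]^{-1/(r-1)}.$$

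THEOREM 5. *For this tree, suppose that $H<\infty$ and $\Delta_m=o(m^{-r})$. There is a continuous function $Q_F$ of period 1, with $\sup|Q_F-1|<10^{-11}$, such that, as $\delta\downarrow0$,*
$$-\log\mu(N_\delta(F))\sim Q_F(m_\delta)\,\frac{e^{-H}\,2^{m_\delta}}{4\log2}.$$

PROOF. We expand $\Lambda'(t)$ as $t\to\infty$ and then invert the expansion. Put $\ell=\log_2t$, $L=\lfloor\ell/2\rfloor$ and
$$T(x)=\sum_{m>L}\frac1{a_m+2^{x-m}} .$$
The numbers $z_m=2^{x-m}/a_m$ satisfy $z_{m+1}\le z_m/2$. Therefore
$$|T'(x)|\le a_L^{-1}\sum_{m>L}\min(z_m,z_m^{-1})\le4/a_L. \tag{9}$$

*Step 1.* We show that
$$\Lambda'(t)=\frac14\int T(\ell+\log_2f)\,dF+o(\ell^{-r}). \tag{10}$$
For an active $\varepsilon\in E^{m-1}$, differentiating (2) gives
$$\Lambda_\varepsilon'(t)=b\,\mathrm{kl}\Big(\frac{b_0}b,\frac{a_m+tb_0}{2a_m+tb}\Big)+\sum_ib_i\chi(a_m+tb_i)-b\chi(2a_m+tb).$$
By convexity, the first term lies between 0 and $2a_md_\varepsilon/(2a_m+tb)$. Since $d_\varepsilon\le b\log2$, it follows that $0\leq\Lambda_\varepsilon'(t)\le(2a_m+2)/t$. The levels $m\le L$ thus contribute $O(2^La_L/t)=o(\ell^{-r})$.

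Over the levels $m>L$, the first terms sum to at most $\Delta_L=o(\ell^{-r})$. Replacing $\chi(x)$ by $1/(2x)$ on these levels costs $O(\sum_{m>L}a_m^{-2})=o(\ell^{-r})$. Hence
$$\Lambda'(t)=\int\sum_{m>L}\left[\frac{1/2}{a_m+t2^{-m}f_m}-\frac{1/4}{a_m+t2^{-m}f_{m-1}}\right]dF+o(\ell^{-r}).$$

Let $\zeta_L=\sup_{m\ge L}|\log_2(f_m/f)|$. By monotonicity and (9), the integrand differs from $T(\ell+\log_2f)/4$ by at most $3\zeta_L/a_L$. Martingale convergence gives $\zeta_L\to0$ almost surely under $F$. So (10) follows once $\zeta_0$ is shown to be $F$-integrable.

Let $f^*=\sup_mf_m$. Doob's $L\log L$ inequality gives $\int f^*dG<\infty$, so $\sup_m\log(f_m/f)$ is bounded above by the $F$-integrable function $f^*/f$. In the other direction, summing over the maximal cells on which $f_m<e^{-u}$ gives $F(\inf_mf_m<e^{-u})\le e^{-u}$. Since $\int|\log f|\,dF<\infty$, the function $\sup_m\log(f/f_m)$ also has an integrable upper bound. This proves (10).

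*Step 2.* With $n$ and $m$ ranging over the integers, define
$$\omega(x)=\lim_{n\to\infty}\left[\sum_{m=-\infty}^n\frac1{1+2^{x-m}}-\Big(n+\frac12-x\Big)\right].$$
The bracket differs from its limit by at most $2^{x-n}$. The function $\omega$ has period 1, and $\omega(0)=0$. Also $\omega'(x)=1-\sum_mk(x-m)$, where $k(x)=(\log2)2^x/(1+2^x)^2$ is a logistic density. The characteristic function of $k$ at $2\pi j$ is $\beta j/\sinh(\beta j)$, where $\beta=2\pi^2/\log2=28.477\ldots$. Poisson summation gives
$$\omega(x)=-\frac\beta\pi\sum_{j\ge1}\frac{\sin2\pi jx}{\sinh\beta j},\qquad\sup|\omega|<8\times10^{-12},\qquad\sup|\omega'|<1 .$$

Define $M$ by $t=cM^r2^M$, so that $M\sim\ell$. We claim that, for fixed $z$,
$$cM^rT(\ell+z)=\sum_{m>L}\frac1{(m/M)^r+2^{M+z-m}}=\frac M{r-1}-z+\omega(M+z)+o(1). \tag{11}$$
Take $n=\lfloor M+M^{1/3}\rfloor$ and compare the terms $m\le n$ with those defining $\omega(M+z)$. Terms with $m<M-M^{1/3}$ contribute $o(1)$ to both sums. The remaining $O(M^{1/3})$ terms differ by $O(M^{-2/3})$ each. So the terms $m\le n$ in (11) sum to
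$$n+\tfrac12-M-z+\omega(M+z)+o(1).$$
For $m>n$, deleting $2^{M+z-m}$ changes the sum by $o(1)$. The midpoint rule then gives
$$\sum_{m>n}\Big(\frac Mm\Big)^r=\int_{n+1/2}^\infty\Big(\frac Mu\Big)^rdu+o(1)=\frac M{r-1}-\Big(n+\frac12-M\Big)+o(1).$$
Adding the two parts proves (11).

By (9) and the case $z=0$, the remainder in (11) is $O(1+|z|)$ uniformly for large $t$. We may therefore substitute $z=\log_2f$ and integrate by dominated convergence. With $H_2=H/\log2$ and $\omega_F(x)=\int\omega(x+\log_2f)\,dF$, (10) becomes
$$4cM^r\Lambda'(t)=\frac M{r-1}-H_2+\omega_F(M)+o(1). \tag{12}$$

*Step 3.* Setting $\Lambda'(t)=\delta$ in (12) gives
$$m_\delta=M+H_2-\omega_F(M)+o(1).$$
The map $x\mapsto x-\omega_F(x)$ is an increasing bijection of the line. Its inverse has the form $u\mapsto u+\rho(u)$, where $\rho$ is continuous, has period 1 and satisfies $|\rho|\le\sup|\omega|$. Thus $M=m_\delta-H_2+\rho(m_\delta-H_2)+o(1)$, and
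$$t\sim c\,m_\delta^r\,e^{-H}\,2^{m_\delta+\rho(m_\delta-H_2)} .$$
Now $dI/d\delta=-t$ and $d\delta/dm_\delta=-1/(4cm_\delta^r)$. Integration gives
$$I\sim\frac{e^{-H}}4\int_{-\infty}^{m_\delta}2^{u+\rho(u-H_2)}\,du=Q_F(m_\delta)\frac{e^{-H}2^{m_\delta}}{4\log2},$$
where
$$Q_F(x)=(\log2)\int_0^\infty2^{-v+\rho(x-v-H_2)}\,dv .$$
The bound on $\rho$ gives $\sup|Q_F-1|<10^{-11}$. By Remark 2, $-\log\mu(N_\delta(F))\sim I$. □

EXAMPLE 2. Take the dyadic partitions of $[0,1)$ and $a_m=m^2$, as in Example 2 of Lavine (1994). Let $f$ be a Hölder continuous density, possibly with zeros. Then
$$\Delta_m\le\int_{\{f_m>0\}}\frac{(f-f_m)^2}{f_m}\,d\theta\le2\sup|f-f_m|,$$
which decreases geometrically. By Theorem 5, for all sufficiently small $\delta$,
$$-\log\mu(N_\delta(F))=(1+e_\delta)\,\frac{\exp(-\int f\log f)}{4\log2}\;2^{1/(4\delta)},\qquad|e_\delta|<10^{-11}.$$
The mass is therefore doubly exponentially small in $1/\delta$.

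The formula also shows that small neighborhoods of the prior mean are not the most heavily weighted. If $\int f\log f\ge10^{-10}$, then $\mu(N_\delta(F))/\mu(N_\delta(G))\to\infty$ as $\delta\downarrow0$.
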